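# The finite-sample minimax bias of gaussian regression up to constants, and a scale that nearly attains it

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear regression with gaussian carriers and errors, $n$ observations and $p$ parameters, where $4\le p\le n/2$. After inspecting the sample, an opponent replaces $m$ observations. For every $m$ below the maximal breakdown point we find the smallest worst-case slope error of regression equivariant estimators, up to constant factors and at any sufficiently high fixed confidence level. With $k=n-2m-p+1$, it is
$$R=\Big(\sqrt{\frac pn}+\frac mn\Big)\sqrt{\frac{n-2m}{k}}\;\binom{n}{2m}^{1/k}.$$
We then introduce a location-free scale without tuning constants, a weighted minimum of subranges. Its minimizer is affine equivariant, has the maximal breakdown point, and for each $m\ge n/8$ attains $R$ up to a factor of order $\log(2+R)$. The least median of squares, least trimmed squares and least trimmed median estimators do not. When $p/n$ tends to a limit in $(0,1/2)$ and the contamination then approaches the breakdown point, the logarithm of their error is asymptotically twice the minimax one.

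**AMS Subject Classification:** 62F35, 62J05, 62C20.

**Key words and phrases:** Breakdown point; least trimmed median; maxbias curve; minimax rate; second moment method.

## 1 INTRODUCTION

Consider the linear model
$$y_i=\beta^t x_i+\alpha+e_i,\qquad i=1,\dots,n,$$
with carriers $x_i$ of dimension $d=p-1$, and put $r_i(\beta)=y_i-\beta^tx_i$. Many robust slope estimators have the form
$$\hat\beta=\operatorname*{argmin}_\beta S(r_1(\beta),\dots,r_n(\beta)),\tag{1.1}$$
where $S$ is a shift invariant scale.

Let $m^*=[(n-p)/2]$ and $h=n-m^*$. The least median of squares (LMS) uses the $h$-th smallest $|r_i-\mu|$, and the least trimmed squares (LTS) uses the root mean square of the $h$ smallest, both minimized over $\mu$ (Rousseeuw 1984). Croux, Rousseeuw and Van Bael (1996) proposed nested scales. If $D_i$ is the $([n/2]+1)$-th smallest of the distances $|r_i-r_j|$, their least trimmed median (LTM) averages the $h$ smallest $D_i$, and their least median of medians (LMM) takes the $h$-th smallest.

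These four estimators stay bounded when $m^*$ observations are replaced, and no regression equivariant estimator withstands more. Croux et al. cautioned that a bounded error may still be too large to be of any use. They therefore computed maxbias curves, which describe the limit $n\to\infty$ with $p$ fixed. We ask their question at the sample size in hand: how large must the error be for given $n$, $p$ and $m$, and which scale in (1.1) keeps it that small?

Throughout, $4\le p\le n/2$ and $0\le m\le m^*$. Unless stated otherwise, the sample $Z=(X,y)$ has independent standard gaussian entries, so the true slope is zero. For a slope estimator $T$ define
$$b_m(T,Z)=\sup_{Z'}|T(Z')|,\tag{1.2}$$
where $Z'$ ranges over all samples that differ from $Z$ in at most $m$ observations. This is the contamination used in the finite-sample breakdown point (Donoho and Huber 1983). In particular, the replacements may depend on $Z$.

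Estimators are Borel measurable and regression equivariant: $T(X,y+Xu+a\mathbf 1)=T(X,y)+u$. If $T$ is also scale and affine equivariant, our results carry over to any gaussian model, with the error measured by $|\Sigma^{1/2}(T-\beta)|/\sigma$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

For fixed $p$ and $n\to\infty$, Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) solved minimax bias problems within classes of estimators. He and Simpson (1993) gave a general lower bound, and Maronna and Yohai (1993) constructed estimators that come close to it. When both $p/n$ and the contamination fraction $\varepsilon$ are small, the minimax error has order $\sqrt{p/n}+\varepsilon$ (Gao 2020); see Diakonikolas et al. (2026) for contamination of the responses alone. Work on M-estimators with $p$ proportional to $n$, such as Donoho and Montanari (2015) and Bellec and Koriyama (2025), concerns outlying errors that are independent of the carriers.

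The closest mathematical results concern the conditioning of all submatrices of a gaussian matrix (Bah and Tanner 2010; Fickus and Mixon 2012; Wang 2018). Our upper bounds use union bounds of the same kind. To our knowledge, no matching statistical lower bound was available up to the breakdown point.

Section 2 determines the order of the minimax error. Section 3 presents the new scale, and Section 4 compares it with the four estimators above. Section 5 discusses limitations. Proofs are in the appendices.

## 2 THE MINIMAX BIAS AT FINITE SAMPLES

For an integer $s$ with $p\le s\le n$, put $k=s-d$ and
$$L(s)=\frac1k\log\binom ns,\qquad \Psi(s)=\sqrt{\frac sk}\,e^{L(s)},\qquad G(s)=\frac dk\log\frac ns .\tag{2.1}$$
Unless another value is specified, $s=n-2m$ and we omit the argument. This is the number of observations that two subsets of size $n-m$ must share. Let
$$R=\big(\sqrt{p/n}+m/n\big)\Psi .$$

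**Theorem 1.** *There is a universal $c>0$ such that every regression equivariant $T$ satisfies*
$$P\big(b_m(T,Z)\ge cR\big)\ge c .$$

**Theorem 2.** *For each $0<\gamma<1$ there is a regression equivariant $T$, depending on $m$ and $\gamma$, such that*
$$P\big(b_m(T,Z)>CR/\gamma^2\big)\le\gamma .$$

Thus the minimax $(1-\gamma)$-quantile of (1.2) has order $R$ for every fixed $\gamma<c$. In both theorems the estimator may use $m$, the error variance and the distribution of the carriers.

The usual bounds on binomial coefficients give
$$\frac ns\,e^{G}\le e^{L}\le\frac ns\,e^{G+s/k}.\tag{2.2}$$
For $m\ge n/8$, the minimax error therefore has the dimension-free order $n/(n-2m)$ exactly when $G$ stays bounded. Beyond that range it grows exponentially in $G$. At $m=m^*$ its order is
$$\sqrt p\,\binom np\quad(n-p\text{ even}),\qquad \sqrt p\,\binom n{p+1}^{1/2}\quad(n-p\text{ odd}).$$

Let $H(x)=-x\log x-(1-x)\log(1-x)$.

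**Corollary 1.** *Let $p/n\to\kappa\in(0,1/2)$ and $m/n\to\varepsilon>0$, with $\delta=1-\kappa-2\varepsilon>0$. Then*
$$R\to(\sqrt\kappa+\varepsilon)\sqrt{\frac{1-2\varepsilon}{\delta}}\;\exp\Big(\frac{H(2\varepsilon)}{\delta}\Big),$$
*and every sequence of regression equivariant estimators has $b_m\ge cR$ with probability tending to one.*

**Remark.** Theorem 1 remains true when an arbitrary independent vector $v$ is added to the gaussian errors, which allows skewed errors. Indeed, for fixed $v$ the estimator $(X,y)\mapsto T(X,y+v)$ is again regression equivariant.

## 3 A SCALE FOR ALL CONTAMINATION LEVELS

For a residual vector $r$, let $\ell_j(r)$ be the length of the shortest interval containing $n-j$ of its entries. Define
$$S_{\rm LWR}(r)=\min_{0\le j\le m^*}\lambda_j\,\ell_j(r),\qquad \lambda_j=\binom n{2j}^{1/\{2(n-2j-p+1)\}} .\tag{3.1}$$
We call the corresponding minimizer (1.1) the *least weighted subrange* (LWR) estimator. The scale (3.1) uses only differences of residuals and takes $O(n^2)$ operations to evaluate. The set of its minimizers is regression, scale and affine equivariant, and the results below hold for every minimizer.

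Minimizing over the coverage was proposed by Miller and Stewart (1996), with weights that make each term unbiased for the error scale. Our weights $\lambda_j=\exp\{L(n-2j)/2\}$ instead balance the errors that can occur at different coverages.

**Theorem 3.** *(a) If no $p$ carriers lie on a hyperplane, the LWR exists and has the maximal breakdown point $(m^*+1)/n$.*

*(b) Let the carriers be standard gaussian and let $e$ be any fixed error vector. Let $t\ge0$ be an integer with $m+t\le m^*$, and put $s_1=n-2(m+t)$ and $k_1=s_1-d$. For $K\ge C$, with probability at least $1-2(C/K)^{k_1/2}$,*
$$b_m({\rm LWR},Z)\le K\,\frac{s_1}{k_1}\,e^{L(s_1)}\,\ell_t(e).$$

Part (b) needs no symmetry, moments or independence among the errors. At gaussian errors it gives the following.

**Corollary 2.** *For $0<\gamma<1$ there is a constant $C_\gamma$ such that, for each $n/8\le m\le m^*$,*
$$P\big(b_m({\rm LWR},Z)>C_\gamma R\log(2+R)\big)\le\gamma .$$

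The LWR achieves this without knowing $m$, the error scale or the covariance of the carriers.

## 4 COMPARISON WITH OTHER HIGH-BREAKDOWN ESTIMATORS

The scales of the LMS, LTS, LTM and LMM all satisfy
$$\frac t{2n}\,\ell_{m^*+t}(r)\le S(r)\le\ell_{m^*}(r)\qquad(0\le t<h),\tag{4.1}$$
as verified in Appendix C. This is a variant of Lemma 1 of Croux et al. (1996), which they used to obtain the breakdown point. It also determines how fast the error explodes.

**Theorem 4.** *Let $p/n\to\kappa\in(0,1/2)$ and $m/n\to(1-\kappa-\delta)/2$. For every $\zeta>0$ there is a $\delta_0(\kappa,\zeta)>0$ such that, for fixed $0<\delta<\delta_0$, each of the following holds with probability tending to one:*

*(a) $\delta\log b_m(T,Z)\ge H(\kappa)-\zeta$, for any given regression equivariant $T$;*

*(b) $\delta\log b_m({\rm LWR},Z)\le H(\kappa)+\zeta$;*

*(c) $|\delta\log b_m(T,Z)-2H(\kappa)|\le\zeta$, if $T$ minimizes a scale satisfying (4.1).*

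On the logarithmic scale, the error of the four classical estimators is the square of what is necessary. The reason is that they accept any fit that covers $h$ points. Such a fit need share only about $p+\delta n/2$ points with the uncontaminated data, whereas a fit covering $n-m$ points must share about $p+\delta n$.

## 5 DISCUSSION

The breakdown point does not distinguish between the LWR and the LMS, LTS, LTM or LMM. The finite-sample error (1.2) does, by a factor that grows exponentially near the breakdown point. Theorem 1 also shows that an exponential loss is unavoidable there for every regression equivariant estimator.

We have not tracked the constants, and we have not treated $p<4$, $p>n/2$ or non-gaussian carriers. The lower bound concerns outliers chosen with knowledge of the sample. We do not know whether the logarithm in Corollary 2 can be avoided by an affine equivariant estimator. Finally, we make no efficiency claim for the LWR at uncontaminated data, and its global minimization is a combinatorial problem, like that of the LMS.

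## Appendix A Proofs of Section 2

Fix $T$ and write $b_m(X,y)$ for (1.2). Let $\hat\beta_{LS}$ and $\hat e$ be the least squares slope and residual vector. For an index set $J$, let $U_J$ be the space of vectors supported on $J$ with sum zero. We use five elementary facts.

**(F1)** If $y'=y-Xu-a\mathbf 1$ on $n-2m$ indices, then $b_m(X,y)+b_m(X,y')\ge|u|$. Indeed, some $Z'$ is within $m$ replacements of both $(X,y)$ and $(X,y'+Xu+a\mathbf 1)$. Then $|T(Z')|\le b_m(X,y)$ and $|T(Z')-u|\le b_m(X,y')$.

**(F2)** If $Q$ has density $\Lambda$ with respect to $P$, then $P(\mathcal A)\ge Q(\mathcal A)^2/E\Lambda^2$.

**(F3)** Let $\mathcal A^t$ consist of the samples within $t$ replacements of $\mathcal A$. Then $P(\mathcal A)\{1-P(\mathcal A^t)\}\le e^{-t^2/n}$. This follows from the bounded differences inequality (McDiarmid 1989), applied to both tails of the Hamming distance to $\mathcal A$.

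**(F4)** Given $(X,\hat e)$, the vector $\hat\beta_{LS}$ is symmetrically distributed. By equivariance and $|v+w|+|v-w|\ge2\max(|v|,|w|)$, at least one of its two signs gives $b_m(X,y)\ge\max\{b_m(X,\hat e),|\hat\beta_{LS}|\}$.

**(F5)** The squared norm of the least squares slope from $s$ observations is distributed as a ratio $\chi^2_d/\chi^2_{s-d}$ of independent variables.

For the lower bound we plant a set of $s$ observations that cannot distinguish two distant slopes, and bound the second moment of the planted law. Amplifying such a bound by concentration is a device of Frieze (1990).

In both second moments, $J$ and $J'$ are independent uniform $s$-subsets, $j=|J\cap J'|$ and $i=s-j$. The probability of the value $i$ is
$$\pi_i=\binom si\binom{n-s}i e^{-kL}.\tag{A.1}$$

**Lemma 1.** *There is a universal $d_0$ such that $P(b_m\ge c\Psi)\ge c$ whenever $d\ge d_0$ and $k\le\frac13\log d$.*

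**Proof.** Put $\theta=e^{-L}$. For large $d_0$ we have $s\le0.55n$ and, by (2.2), $\theta\le n^{-16}$.

*The planted law.* Write $X=(x,X_0)$, where $x$ is the first column. Let $N_J$ be the subspace of $U_J$ orthogonal to the columns of $X_0$, with projection $\Pi_J$. It is a uniformly distributed $k$-dimensional subspace of $U_J$.

Let $J$ be uniform, let $X_0,\tilde x,y$ be standard gaussian, and let $Q_\pm$ be the law of the sample with
$$x=(I-\Pi_J)\tilde x+\theta\,\Pi_J(\tilde x\pm y).$$
If $(X,y)\sim Q_+$ and $y'=y-\Pi_Jx/\theta$, then $(X,y')\sim Q_-$, because this amounts to replacing $(\Pi_J\tilde x,\Pi_Jy)$ by $(\Pi_Jy,-\Pi_J\tilde x)$.

On $J$, the vector $\Pi_Jx$ equals $x-X_0v$ plus a constant, where $v$ is the least squares slope of $\tilde x$ on $X_0$ over $J$. By (F5), $|v|^2\sim\chi^2_{d-1}/\chi^2_{k+1}$. Apply (F1) with $u=(1,-v)/\theta$. It follows that one of $Q_\pm$ gives probability at least $1/4$ to $\{b_m\ge c\Psi\}$. The two laws have the same second moment, so by (F2) it remains to bound that of $Q_+$.

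*The second moment.* Given $X_0,J,J'$, let $\phi_1,\dots,\phi_k$ be the principal angles between $N_J$ and $N_{J'}$. Along each unit vector of $N_J$, the planted pair $(x,y)$ has covariance
$$\Gamma=\begin{pmatrix}2\theta^2&\theta\\ \theta&1\end{pmatrix}.$$
Gaussian integration shows that an angle with cosine $z$ contributes the factor $\det(I-z^2(\Gamma-I)^2)^{-1/2}$. This determinant equals
$$(1+z-2z\theta^2-z^2\theta^2)(1-z+2z\theta^2-z^2\theta^2)\ge(1-2\theta^2)\max(1-z^2,\theta^2).$$
Hence the second moment is at most $2EF$, where $F=\prod_l\max(\sin\phi_l,\theta)^{-1}$.

We use the distribution of Wilks' lambda (Muirhead 1982, Chapter 10). For subspaces of $\mathbb R^{s-1}$ in uniform relative position, with dimensions $a\le b$, the product of the squared cosines of their principal angles is distributed as a product of independent ${\rm Beta}(\frac{b-l+1}2,\frac{s-1-b}2)$ variables, $l=1,\dots,a$. Note also that the distance from $v\in N_J$ to $N_{J'}$ is at least $|v_{J\setminus J'}|$.

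*Case $i=0$.* The contribution to $EF$ is $\pi_0\theta^{-k}=1$.

*Case $1\le i\le k+2$.* Put $a=\min(i,k)\ge i/3$. Let $V$ be the projection of $\mathbb R^{J\setminus J'}$ on $U_J$. It has dimension $i$, and $|v_{J\setminus J'}|^2\ge\frac12|P_Vv|^2$ for $v\in U_J$, because $j/s\ge\frac12$.

For the $a$ largest angles use $\max(\sin\phi,\theta)\ge\sqrt{\theta\sin\phi}$. The beta moments of order $-1/4$ give $E(F\mid i)\le\theta^{-k+a/2}(Cs)^a$. Since $\pi_i\le n^{2i}\theta^k$, the contribution is at most $(Cn^7\sqrt\theta)^a\le(C/n)^a$. These terms have a bounded sum.

*Case $i\ge k+3$.* Taking $V=U_{J\setminus J'}$ gives
$$E(F^2\mid i)\le\prod_{l=1}^k\frac{s-l-2}{i-l-2}.\tag{A.2}$$
The event $i<s/3$ has probability at most $e^{-s/40}$ by Hoeffding's inequality, and (A.2) is at most $s^k$. Its contribution is therefore bounded.

For $i\ge s/3$, (A.2) is at most $4^k\le\sqrt d$. Condition on the rows of $X_0$ in $J'$. Since $j\le0.7d$, the rows in $J\cap J'$ have smallest singular value at least $c\sqrt d$, except with probability $e^{-cd}$. Any unit $v\in N_{J'}$ is then interpolated on $J\cap J'$ by a minimum-norm coefficient vector $w$ with $|w|^2\le C/d$.

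Use the remaining $d-1-j$ coefficient directions to fit the $i$ independent rows in $J\setminus J'$, where $v$ vanishes. This leaves a squared residual distributed as $|w|^2\chi^2_{k+1}$, which bounds $|\Pi_Jv|^2$. Summing over an orthonormal basis of $N_{J'}$ gives
$$P\Big(\sum_l\cos^2\phi_l>\tfrac12\Bigm| i\Big)\le Ck^2/d .$$
Outside this event $F\le\sqrt2$. By Cauchy–Schwarz, $E(F\mid i)\le\sqrt2+Ckd^{-1/4}\le C$. $\square$

For larger $k$ we need a different planted law. Let $q=n-p$, let $X_c$ be the centered carrier matrix, and let $\Pi$ project on the $q$-dimensional residual space. Complete $\hat e/|\hat e|$ at random to an orthonormal basis of that space. This is a uniform $q$-frame in $\mathbf 1^\perp$, independent of $|\hat e|$ and of the singular values of $X_c$.

For a unit vector $w\perp\mathbf 1$, let $\eta(w)\in\mathbb R^q$ be its coordinates in this frame, and let $\nu_0$ be their density. Given $0<\varrho\le\frac12$ and $0<\theta\le\frac14$, let $\nu$ be the density of
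$$\theta\{(-1,0,\dots,0)+\varrho\,\xi\},\qquad \xi\text{ uniform in the unit ball of }\mathbb R^q .$$
Let $W_J$ consist of the vectors in $\mathbf 1^\perp$ that are constant on $J$. Its dimension is $M=n-s=q-k+1$.

Draw $J$ uniformly, $w$ uniformly on the unit sphere of $W_J$, and $Z$ independently. Define $Q$ by giving this triple the weight $(\nu/\nu_0)(\eta(w))$. The weight depends only on $|\Pi w|$ and $\langle\hat e,w\rangle/|\hat e|$. Let $\Lambda$ be the density of $Z$ under $Q$.

**Lemma 2.** *There are universal $G_0$ and $A$ such that, for any $s$ with $d\le d_0e^{3k}$ and $G\ge G_0$, and any $A/(\varrho\Psi)\le\theta\le\frac14$,*
$$E\Lambda^2\le Ce^{3\theta^2d}.$$

**Proof.** We have $k=(d/G)\log(n/s)\le n/(eG)$. For large $G_0$, this and (2.2) give
$$s\le0.55n,\quad k+1\le\frac q2,\quad\frac sk\le1+2G,\quad\frac{sn}{k^2}\le e^{L-G/2},\quad G\le L\le5kG.\tag{A.3}$$

*Step 1: two planted vectors.* The inner product of two uniform unit vectors in $\mathbb R^l$ has density $f_l(z)=c_l(1-z^2)^{(l-3)/2}$, where $c_l$ increases in $l$ and $c_l\le\sqrt l$.

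For independent uniform unit vectors in $\mathbb R^{n-1}$ with first $q$ coordinates $\eta,\eta'$, the inner product is
$$\rho=\langle\eta,\eta'\rangle+a\tilde\rho,\qquad a^2=(1-|\eta|^2)(1-|\eta'|^2),$$
where $\tilde\rho\sim f_d$ is independent of $\eta,\eta'$. Bayes' formula therefore gives
$$E\Lambda^2=E\,\frac{f_d(\tilde\rho)}{a\,f_{n-1}(\rho)} .$$
On the right, $\eta,\eta'$ are independent with density $\nu$; independently of them, $\rho=\langle w,w'\rangle$ for two independent draws of $w$; and $\tilde\rho=(\rho-\langle\eta,\eta'\rangle)/a$.

Put $\Delta=\frac12|\eta-\eta'|^2$, which is at most $\frac12|\eta+\eta'|^2$. Since $a\le1-\frac12(|\eta|^2+|\eta'|^2)$, we have $a(1\mp\tilde\rho)\le1\mp\rho-\Delta$. Thus $a^2(1-\tilde\rho^2)\le1-\rho^2-\Delta$ whenever $|\tilde\rho|\le1$. Also $a\ge e^{-3\theta^2}$. With $Y=(1-\rho^2)^{-1}$ we obtain
$$E\Lambda^2\le e^{3\theta^2d}\sum_i\pi_iI_i,\qquad I_i=\frac{c_d}{c_{n-1}}E\big[Y^{(M+k-1)/2}(1-\Delta Y)_+^{(d-3)/2}\bigm| i\big].$$
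For $d=3$ the last factor means the indicator of $\Delta Y\le1$.

*Step 2: the law of $Y$.* Let $B$ be the distance from $w$ to $W_{J'}$. Then $\rho=\sqrt{1-B^2}\,\tau/\sqrt{1+\tau^2}$, where $\tau$ is independent of $B$ with density $c_M(1+\tau^2)^{-M/2}$. Hence $Y=(1+\tau^2)/(1+B^2\tau^2)$.

The nonzero principal angles between $W_J$ and $W_{J'}$ are those between their complements $U_J$ and $U_{J'}$. For $i\ge1$ there are $i-1$ right angles, coming from $U_{J\setminus J'}$. If $j\ge1$ there is one more angle, with cosine $i/s$, coming from $\mathbf 1_{J\cap J'}/j-\mathbf 1_{J\setminus J'}/i$.

For a positive definite form $\Gamma$ on $W_J$, polar integration gives $E(w^t\Gamma w)^{-M/2}=(\det\Gamma)^{-1/2}$. Since $1-i^2/s^2\ge j/s$,
$$E(1+B^2\tau^2)^{-M/2}\le g_i(\tau):=(1+\tau^2)^{-(i-1)/2}(1+j\tau^2/s)^{-1/2}.$$
For $z\ge-1$ and $i\ge1$ it follows that
$$E\big[Y^{(M+z)/2}\mid i\big]\le c_M\int(1+\tau^2)^{z/2}\,g_i(\tau)^{\min(1,\,1+z/M)}\,d\tau,\tag{A.4}$$
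where Jensen's inequality is used for $z<0$. For $j\ge1$ we also have $g_i(\tau)\le\sqrt{s/j}\,(1+\tau^2)^{-i/2}$.

*Step 3: overlaps $j<d$.* Drop the factor involving $\Delta$ and take $z=k-1$ in (A.4). If $j<2d/3$, then $d-j\ge\max(2,d/3)$, so
$$I_i\le\sqrt d\int(1+\tau^2)^{-(d-j)/2}d\tau\le C .$$
If $2d/3\le j<d$, the last bound on $g_i$ gives $I_i\le C\sqrt s$.

The mean of $j$ is $\mu=s^2/n$ and its variance is at most $\mu$. Since $s/n=e^{-Gk/d}\le0.55$, we have $\mu/d=(1+k/d)s/n\le0.6$. By Chebyshev's inequality, the range $2d/3\le j<d$ contributes at most
$$C\sqrt s\,\mu/d^2\le C(1+k/d)^{3/2}e^{-Gk/d}\le C .$$

*Step 4: overlaps $j\ge d$, that is, $i\le k$.* Maximizing over $Y$ shows that, for $0\le b\le k+1$,
$$Y^{b/2}(1-\Delta Y)_+^{(d-3)/2}\le Y_0^{b/2},\qquad Y_0=\frac{4k}{s\Delta}.\tag{A.5}$$
Put $V=\sqrt8\,e^L/A$, so that $\sqrt{Y_0}\le V/|\xi-\xi'|$. Since $P(|\xi-\xi'|\le x)\le x^q$ and $b\le q/2$, we have $EY_0^{b/2}\le2V^b$.

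If $i=0$, then $Y=1+\tau^2$. Use (A.5) with $b=k-1$ where $\tau^2\le Y_0$, and with $b=k+1$ elsewhere. This gives $I_0\le C\sqrt d\,V^k$.

If $1\le i\le k$, use (A.5) with $b=k-i+1/L$ and (A.4) with $z=i-1-1/L$. The integral is at most $CL\sqrt{s/d}$, and $V^{1/L}\le e$ for $A\ge\sqrt8$. Thus $I_i\le C\sqrt s\,L\,V^{k-i}$.

By (A.1) and (A.3),
$$\pi_i\le e^{2k}(sn/k^2)^ie^{-kL}\le e^{2k}e^{-Gi/2}e^{-(k-i)L}.$$
Since $\sqrt s\le C^k$ and $L\le5kG$, we conclude that
$$\sum_{i\le k}\pi_iI_i\le C^k\big(e^{-G/4}+\sqrt8/A\big)^k\le1$$
when $G_0$ and $A$ are large. $\square$

We record what the planted law implies in the setting of Lemma 2. Write $w=\Pi w+X_cu$. Under $Q$ we have $|\Pi w|\le3\theta/2$ and $\eta_1\le-\theta/2$, so $|X_cu|\ge0.9$. Moreover, $|\hat e|$ and the singular values of $X_c$ keep their gaussian-model laws. Since $n\ge eG_0$ is large, with $Q$-probability at least $0.8$,
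$$\sqrt n/2\le|\hat e|\le\sqrt{2n},\qquad\|X_c\|\le3\sqrt n,\qquad|u|\ge0.3/\sqrt n .\tag{A.6}$$

**Lemma 3.** *Under the conditions of Lemma 2 with $s=n-2m$,*
$$P\big(b_m\ge1/(30\theta)\big)\ge ce^{-3\theta^2d}.$$

**Proof.** Put $\lambda=-2\langle\hat e,w\rangle/|\Pi w|^2$ and $\hat e'=\hat e+\lambda\Pi w$. This reflects $\hat e$ within the residual space. The map $(w,X,\hat e)\mapsto(-w,X,\hat e')$ preserves both the unweighted law and the weight. Hence $(X,\hat e)$ and $(X,\hat e')$ have the same law under $Q$.

On $J$, the vector $\hat e'$ equals $\hat e-\lambda Xu$ plus a constant. Also $\lambda\ge4|\hat e|/(9\theta)$, so (A.6) gives $\lambda|u|\ge1/(15\theta)$. By (F1), $Q\{b_m(X,\hat e)\ge1/(30\theta)\}\ge0.4$. Now apply (F2), Lemma 2 and (F4). $\square$

**Proof of Theorem 1.** Let $G_1\ge4G_0$ be a large universal constant.

*Suppose $G<G_1$.* Then $s/k\le C$. This follows from the definition of $G$ if $s\le3n/4$, and from $k\ge n/4$ otherwise. By (2.2), $R\le C(\sqrt{p/n}+m/s)$. Facts (F4) and (F5) give $b_m\ge c\sqrt{p/n}$ with probability at least $c$.

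For the other term we use the two-point argument of He and Simpson (1993). Consider the slopes $\pm(b,0,\dots,0)$ with $b=\tan(\pi m/n)\ge m/s$. Couple the two models with equal carriers so that each response agrees with probability $1-(2/\pi)\arctan b=s/n$. At least $s$ responses agree with probability at least $\frac12$. By (F1), $P(b_m\ge b)\ge\frac14$.

*Suppose $G\ge G_1$.* Since $R\le2\Psi$, it suffices to show $P(b_m\ge c\Psi)\ge c$. By Lemma 1 we may assume $d\le d_0e^{3k}$.

Put $t=[k/L]$ and $s_0=s+2t$, which corresponds to $m-t$ replacements. By (A.3) we have $t\le m$, $G(s_0)\ge G/4$ and $\binom n{s_0}\ge e^{-t}\binom ns$. Consequently $L(s_0)\ge L-3$ and $\Psi(s_0)\ge\Psi/30$.

Apply Lemma 3 at $s_0$ with $\varrho=\frac12$ and $\theta=60A/\Psi$. The event $\mathcal A=\{b_{m-t}\ge1/(30\theta)\}$ then has probability at least $ce^{-3\theta^2d}$. If $\theta^2d\le1$ we are done.

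Otherwise, use $n/k\le e^L$ from (A.3) to get
$$1<\theta^2d\le(60A)^2ke^{-2L}\le(60A)^2L^2e^{-L}\,(t+1)^2/n .$$
Since $L\ge G_1$, a large choice of $G_1$ forces $t\ge1$ and $t^2/n\ge\log\{2/P(\mathcal A)\}$. By (F3), $P(\mathcal A^t)\ge\frac12$. On $\mathcal A^t$ we have $b_m\ge1/(30\theta)$. $\square$

**Proof of Theorem 2.** We combine two estimators. The first follows the resilience principle of Steinhardt, Charikar and Valiant (2018).

For a set of $n-m$ observations, consider the diameter of the least squares slopes of all its $s$-subsets, taken as infinite if one of them is not unique. Choose a set of smallest diameter and return the slope of its first $s$-subset. (If all diameters are infinite, return $\hat\beta_{LS}$.) The chosen set contains $s$ unreplaced observations, and some competing set is entirely unreplaced. Hence $b_m\le3\max_J|\hat\beta_J|$, where $\hat\beta_J$ is computed from the original observations in $J$.

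We have $P(\chi^2_k\le x)\le(ex/k)^{k/2}$ and $E(\chi^2_d)^{k/2}\le s^{k/2}$. So (F5) and a union bound give
$$P\big(\max_J|\hat\beta_J|>x\big)\le(\sqrt e\,\Psi/x)^k .$$
Thus $b_m\le3\sqrt e\,\Psi/\gamma$ with probability at least $1-\gamma$. This proves the theorem unless $\sqrt{p/n}+m/n\le c\gamma$.

In that case use a minimum distance estimator (Donoho and Liu 1988). Choose $(\beta,\alpha)$ equivariantly so as to minimize, to within $1/n$, the largest discrepancy over halfspaces between the empirical law and the model. By the Vapnik–Chervonenkis bound and Markov's inequality, with probability at least $1-\gamma$ the fitted and true models differ by at most $C(\sqrt{p/n}+m/n)/\gamma$, for every $Z'$.

The variable $y+x^t\beta/|\beta|$ has variance $2$ under the true model and $1+(1+|\beta|)^2$ under the fitted one. Comparing the probabilities of $[-1,1]$ shows that the discrepancy is at least $c\min(1,|\beta|)$. Since $\Psi\ge1$, the result follows. $\square$

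**Proof of Corollary 1.** The limit follows from Stirling's formula. Apply Theorem 1 with $m-\lceil n^{2/3}\rceil$ replacements, and then (F3). $\square$

## Appendix B Proofs of Section 3

Write $\|v\|_J$ for the norm of the projection of $v$ on $U_J$.

**Lemma 4.** *Let $X$ be an $n\times d$ standard gaussian matrix, $e$ a fixed vector, $s=d+k\le n$ with $k\ge1$, $z>0$ and $z'\ge0$. With probability at least $1-(C/K)^k$, the conditions $|J|=s$, $\|e\|_J\le z'$ and $\|e-X\beta\|_J\le z$ imply*
$$|\beta|\le B:=K\frac{\sqrt s}k\,e^{L(s)}\,z^{1-1/k}(z+z')^{1/k}.$$

**Proof.** Fix $J$ with $\|e\|_J\le z'$. Choose an orthonormal basis of $U_J$ in which only the first coordinate of $e$ can be nonzero. In this basis $X$ becomes an $(s-1)\times d$ standard gaussian matrix. Multiply its first row by $\omega=z/(z+z')$ and call the result $\tilde X$. If some $|\beta|>B$ has $\|e-X\beta\|_J\le z$, then the smallest singular value $\sigma$ of $\tilde X$ is at most $\sqrt2z/B$.

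We bound this probability by a rotation argument, as in Sankar, Spielman and Teng (2006). The corresponding right singular vector $u$ is uniform and independent of $\sigma$, and
$$P(u_1^2\ge k/s)\ge P(\chi_1^2\ge k)\,P(\chi^2_{d-1}\le d)\ge c^k .$$
The distance from the first column of $\tilde X$ to the span of the others is at most $\sigma/|u_1|$. Given the other columns, that distance is the norm of a $k$-dimensional gaussian vector with density at most $\omega^{-1}(2\pi)^{-k/2}$. Therefore
$$P(\sigma\le x)\le\omega^{-1}(Cx\sqrt s/k)^k .$$
Take $x=\sqrt2z/B$ and sum over $J$. $\square$

**Proof of Theorem 3.** (a) We have $\ell_{m^*}\le S_{\rm L WR}\le\lambda_{m^*}\ell_{m^*}$. Suppose at most $m^*$ observations are replaced. Any $\beta$ whose objective is at most that of $0$ has $h-m^*\ge p$ original residuals in an interval whose length is bounded in terms of $Z$. By general position such $\beta$ are uniformly bounded, and continuity gives a minimizer.

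(b) The geometric means of $n-d,\dots,n-d-k+1$ and of $d+1,\dots,d+k$ are within constant factors of $n$ and $d+k$, respectively. Hence
$$L(d+k)=\tilde L(k)+O(1),\qquad\tilde L(k)=\frac1k\log\binom nd+\log\frac n{d+k},\tag{B.1}$$
and $\tilde L$ is decreasing and convex.

Put $m_1=m+t$ and $\ell=\ell_t(e)$. We may assume $\ell>0$, since otherwise the estimate is almost surely exact. Call an observation good if it is unreplaced and its error lies in a fixed interval realizing $\ell_t(e)$. At least $n-m_1$ observations are good, so the objective at $0$ is at most $\lambda_{m_1}\ell$.

A minimizer $\hat\beta$ therefore has $\ell_{m_2}(r(\hat\beta))\le\omega\ell$ for some $m_2\le m^*$, where $\omega=\lambda_{m_1}/\lambda_{m_2}$. The corresponding interval contains $s'=n-m_1-m_2$ good observations. Put
$$k_2=n-2m_2-d,\qquad k'=s'-d=(k_1+k_2)/2 .$$

Apply Lemma 4 for every possible $m_2$, with $z=\sqrt{s'}\,\omega\ell$ and $z'=\sqrt{s'}\,\ell$. The values $k'$ are distinct and exceed $k_1/2$, so the total failure probability is at most $2(C/K)^{k_1/2}$. Otherwise
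$$|\hat\beta|\le2K\frac{s'}{k'}\,e^{L(s')}\max(\omega,\omega^{1-1/k'})\,\ell .$$
Here $s'/k'\le2s_1/k_1$ and $\log\omega=\frac12\{\tilde L(k_1)-\tilde L(k_2)\}+O(1)$. It remains to show
$$\tilde L(k')+\max\{\log\omega,(1-1/k')\log\omega\}\le\tilde L(k_1)+C .\tag{B.2}$$

If $k_2\ge k_1$, this is convexity. If $k_2<k_1$, then $k_2\le k'-1$, and so
$$\frac1{k'}-\frac1{k_1}=\frac{k_1-k_2}{2k'k_1}\le\frac12\Big(1-\frac1{k'}\Big)\Big(\frac1{k_2}-\frac1{k_1}\Big).$$
This handles the first term of $\tilde L$. The second term is decreasing, and its value at $k'$ exceeds that at $k_1$ by at most $\log2$. Thus (B.2) holds, and we absorb the constants into $K$. $\square$

**Proof of Corollary 2.** Now $s\le3n/4$, so $R\ge\Psi/8$, $s/k\le CL$ and $\log(n/k)\le C(L+1)$. Take $t=[k/(4L+8)]$. Then $k_1\ge3k/4$, and $\binom n{s_1}\le3^{2t}\binom ns$ gives $L(s_1)\le L+1$.

Markov's inequality for the number of large errors shows that, with probability at least $1-\gamma/2$,
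$$\ell_t(e)\le C\sqrt{\log\{4n/(\gamma(t+1))\}}\le C_\gamma\sqrt{L+1}.$$
Theorem 3(b) with $K=C/\gamma^2$ now gives $b_m\le C_\gamma\Psi(L+1)$. $\square$

## Appendix C Proofs of Section 4

**Verification of (4.1).** For every $\mu$, the $(h-t)$-th smallest $|r_i-\mu|$ is at least $\ell_{m^*+t}/2$. This gives the lower bounds for the LMS and LTS. It also gives them for the LTM and LMM, because $D_i\ge|r_i-\operatorname{med}r|$.

For the upper bounds, take the shortest interval containing $h$ residuals. Use its midpoint for the LMS and LTS. Since $h\ge[n/2]+1$, each residual in it has $D_i\le\ell_{m^*}$. $\square$

**Proof of Theorem 4.** Part (a) follows from Corollary 1. Below, $t=\lceil\delta^2n\rceil$, $\delta$ is small, and assertions under $P$ hold with probability tending to one.

For (b), apply Theorem 3(b). We have $\ell_t(e)\le1/\delta$, $s_1/k_1\le2/\delta$ and
$$L(s_1)\to\frac{H(\kappa+\delta-2\delta^2)}{\delta-2\delta^2}.$$

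*Upper bound in (c).* The objective at $0$ is at most $\ell_{m^*-m}(e)\le1/\delta$. By (4.1), a minimizer has $h-m-t$ original residuals in an interval of length $2\delta^{-3}$. Apply Lemma 4 with $s=h-m-t$, $z=2\delta^{-3}\sqrt n$ and $z'=2\sqrt n$. Since $k/n\to\delta/2-\delta^2$,
$$b_m\le C\delta^{-4}\exp\Big\{\frac{H(\kappa+\delta/2-\delta^2)}{\delta/2-\delta^2}\Big\}.$$

*Lower bound in (c).* Take $s=h-m+2t$, so that $k/n\to\delta/2+2\delta^2$. Put $\varrho=\delta^2$ and $\theta=A/(\varrho\Psi(s))$. The conditions of Lemma 2 hold, and $\theta\le\delta^3$.

Under $Q$, decompose
$$w=X_cu+\eta_1\hat e/|\hat e|+w_\perp,\qquad|w_\perp|\le\varrho\theta,\quad\theta/2\le|\eta_1|\le3\theta/2 .$$
Since $w$ is constant on $J$, the slope $\beta=\hat\beta_{LS}-(|\hat e|/\eta_1)u$ satisfies $\|y-X\beta\|_J\le2\varrho|\hat e|$. By (A.6) and the conditional symmetry of $\hat\beta_{LS}$, the event
$$\mathcal A=\{\text{some }|J|=s\text{ and }|\beta|\ge1/(10\theta)\text{ have }\|y-X\beta\|_J^2\le8\delta^4n\}$$
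has $Q$-probability at least $0.4$. By (F2), $P(\mathcal A)\ge ce^{-3\delta^6n}$. By (F3), $P(\mathcal A^t)\to1$.

On $\mathcal A^t$, discard from $J$ the at most $t$ changed observations and the $t$ largest centered residuals. At least $h-m$ original observations remain within $3\delta$ of a hyperplane $y=\alpha+\beta^tx$, with $|\beta|\ge1/(10\theta)$. Replace $m$ other observations by the point
$$(\lambda\beta/|\beta|,\ \alpha+\lambda|\beta|),$$
with $\lambda$ large. The objective at $\beta$ is then at most $6\delta$.

Now let $|\beta'|\le|\beta|/2$. The new residuals at $\beta'$ are at least $\alpha+\lambda|\beta|/2$, so they are uniformly far from the original ones. An interval containing $s''=h-[p/4]>m$ residuals is therefore either very long or contains only original observations.

Apply Lemma 4 to the matrix $(X,y)$, which has $p$ columns, with $e=0$, $z'=0$ and subset size $s''$. Since $s''-p\ge n/8$, it gives $\|y-X\beta'\|_J\ge c\sqrt n$ for all $|J|=s''$ and all $\beta'$. So every such interval has length at least $c$. By (4.1), the objective at $\beta'$ is at least $c\kappa>6\delta$.

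Every minimizer thus has norm at least $1/(20\theta)$. Hence
$$b_m\ge c\,\delta^2\exp\Big\{\frac{H(\kappa+\delta/2+2\delta^2)}{\delta/2+2\delta^2}\Big\}.$$
Taking logarithms in both bounds and letting $\delta$ be small completes the proof. $\square$
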